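\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newcommand{\anc}{\operatorname{anc}}
\newcommand{\True}{\mathit{True}}
\newcommand{\False}{\mathit{False}}
\newcommand{\N}{\mathbb{N}}

\title{A Short Completeness Proof for Distributed Control
Synthesis on Boolean Forests with Product Contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the completeness theorem of Sahin
and Ozay for distributed control synthesis in memoryless Boolean
networks. Suppose that the assumption is satisfiable, that the
assumption and the guarantee are conjunctions of local formulas, and
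that every subsystem has at most one parent. Then their algorithm
finds local controllers whenever any exist. The proof follows one
invariant: the product of the output ranges of a fixed solution stays
inside the current guarantee. If one early exit of the algorithm is
replaced by backtracking, the same proof covers every acyclic network
with at most one directed path between any two subsystems. Examples
show that this larger class needs the replacement, and that
completeness fails on every other acyclic graph.
\end{abstract}

\section{Introduction}

The controllers of a networked system must meet a common requirement
although each sees only part of the environment. For temporal logic
requirements, the existence of such controllers is undecidable in
general \cite{PR}. The decidable architectures have been classified
for global \cite{FS} and for local \cite{MT} specifications.

Sahin and Ozay \cite{SO} study the memoryless Boolean case. After
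showing that it is NEXPTIME-complete, they give an algorithm that
removes one leaf subsystem at a time and passes the needs of that
leaf on to the rest of the network. The algorithm is always sound.
Their main structural result \cite[Thm.~3]{SO} is that it is complete
when the assumption and the guarantee are conjunctions of local
formulas and the system graph is a forest. Their proof, the only one
we know of, analyzes how the algorithm can fail and rewrites the
residual problem as a smaller instance of the theorem.

We prove this theorem by following a solution instead. Fix
controllers that work, and record the set $R_i$ of outputs that each
subsystem produces under them. The algorithm never has to discard a
point of $\prod_i R_i$, because the fixed controllers witness every
local test on such points. Hence it succeeds. We include the short
proof of soundness, and we use no result of \cite{SO} or of any other
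paper.

The word ``forest'' has two readings in \cite{SO}. The proof there
assumes that each node has at most one parent, and for this reading
we prove the theorem for the original algorithm. The definition there
asks only for at most one directed path between two nodes, which
describes the larger class of multitrees \cite{FZ}. On multitrees the
original algorithm can fail because of an early exit
(Example~\ref{ex:exit}). Once that exit is replaced by backtracking,
our proof covers them too.

The ingredients have precedents. Replacing a set of tuples by the
product of its projections is Cartesian abstraction, which Malkis,
Podelski and Rybalchenko \cite{MPR} connect with assume-guarantee
verification. Nilsson and Ozay \cite{NO} use product invariant sets
for modular control. The independence of the parents of a node in a
singly connected network is familiar from belief propagation
\cite{Pearl}. Closest to our induction is the argument of Tan,
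Papachristodoulou and Dimarogonas \cite[Prop.~5]{TPD} for
continuous-time safety verification. They show that a leaf-to-root
procedure dominates any compatible family of local contracts from a
parameterized class. Their completeness is relative to the existence
of such a family, whereas here the family is obtained from arbitrary
controllers.

\section{Preliminaries}

\subsection{Notation}
Let $\N_n=\{1,\dots,n\}$ and $\mathbb{B}=\{\True,\False\}$. A tuple
$v$ of Boolean variables ranges over a finite set $V_v$, and a
formula is identified with its satisfying set. Given one set $T_i$
for each subsystem $i\in J$, we write $T_J=\prod_{i\in J}T_i$ and
call a set of this form a \emph{product}. Thus products are the
conjunctions of local formulas. The product over $J=\emptyset$ has
one element, the empty tuple.

\subsection{Graph theory}\label{sec:graph}
All graphs are directed and acyclic. If $(p,j)$ is an edge, $p$ is a
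\emph{parent} of $j$. A \emph{leaf} is a node that is not a parent.
The set $\anc(p)$ consists of $p$ and all nodes with a path to $p$.

A \emph{multitree} has at most one directed path between any two
nodes. A graph in which every node has at most one parent is a
special case. In a multitree, distinct parents $p,q$ of $j$ have
disjoint sets $\anc(p)$ and $\anc(q)$, since a common element would
have two paths to $j$. By acyclicity, no parent $p$ of $j$ has
$j\in\anc(p)$.

\subsection{Boolean systems and networks}
A \emph{Boolean network} has subsystems $S_1,\dots,S_n$, $n\ge1$,
placed on the nodes of an acyclic \emph{system graph}. Subsystem
$S_i$ produces the output
\[
y_i=f_i(u_i,x_i,z_i)
\]
from a control input $u_i$, an external input $x_i$ and an internal
input $z_i$, all tuples of Boolean variables. The last two are called
$e_i^{ext}$ and $e_i^{int}$ in \cite{SO}. Different subsystems have
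different external variables. Each bit of $z_i$ copies an output bit
of a parent of $i$. We write $z_i(r)$ for the internal input
determined by a tuple $r$ of output values that includes those of the
parents.

\subsection{Specifications and control protocols}
A \emph{contract} $[A,G]$ consists of an assumption
$A\subseteq\prod_iV_{x_i}$ and a guarantee
$G\subseteq\prod_iV_{y_i}$. A \emph{local controller} for $S_i$ is a
map $u_i=\pi_i(x_i,z_i)$. Once local controllers are fixed,
$x=(x_1,\dots,x_n)$ determines $y=(y_1,\dots,y_n)$, and $y_p$ depends
only on the $x_i$ with $i\in\anc(p)$.

\section{Problem Statement}

\begin{problem}\label{prob}
Given a Boolean network and a contract $[A,G]$, find local
controllers under which $y\in G$ for every $x\in A$.
\end{problem}

If $A=\emptyset$, any controllers will do, so we assume
$A\neq\emptyset$ throughout. An algorithm is \emph{sound} if the
controllers it returns always solve Problem~\ref{prob}. It is
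\emph{complete} on a class of instances if it returns controllers for
every solvable instance in the class, however its free choices are
made.

\section{Algorithm}

Algorithm~\ref{alg} is the algorithm of \cite{SO} in set notation. A
call $(J,H)$ receives the set $J$ of remaining subsystems and their
current guarantee $H\subseteq\prod_{i\in J}V_{y_i}$. The first call
is $(\N_n,G)$. Only leaves are removed, so $J$ contains the parents
of all its members. On success, the output consists of the
controllers $\pi_j$ from the chain of calls that return $\True$.

We write Algorithm~\ref{alg}$'$ for the variant in which line~7 moves
on to the next pair in $\Gamma$ instead of returning.

\begin{algorithm}
\caption{$\mathrm{Synthesis}(J,H)$, after \cite{SO}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{if} $J=\emptyset$ \textbf{then return} $\True$
\State choose a leaf $j$ of the graph on $J$; $K\gets J\setminus\{j\}$
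\State $A_j\gets$ the projection of $A$ onto $V_{x_j}$
\State $\Gamma\gets$ the maximal distributions of $H$
\For{$(P,Q)\in\Gamma$}
  \State compute $\lambda$ and $\pi_j$ from $A_j$ and $P$
         (Definition~\ref{def:lra})
  \State \textbf{if} $\lambda=\emptyset$ \textbf{then return} $\False$
  \State $H'\gets\{r\in Q\mid z_j(r)\in\lambda\}$
  \State \textbf{if} $\mathrm{Synthesis}(K,H')$
         \textbf{then return} $\True$
\EndFor
\State \textbf{return} $\False$
\end{algorithmic}
\end{algorithm}

\subsection{Finding local guarantees}

\begin{defn}
A \emph{distribution} of $H$ is a pair of nonempty sets
$P\subseteq V_{y_j}$ and $Q\subseteq\prod_{i\in K}V_{y_i}$ with
$P\times Q\subseteq H$. It is \emph{maximal} if no other distribution
$(\bar P,\bar Q)$ has $P\subseteq\bar P$ and $Q\subseteq\bar Q$.
\end{defn}

Nonemptiness is implicit in \cite{SO}, where a product is said to
have a unique maximal distribution. It is also needed for soundness,
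since line~1 does not inspect $H$.

\subsection{Least restrictive assumptions and controller synthesis}

\begin{defn}\label{def:lra}
The \emph{least restrictive assumption} for $P$ is
\[
\lambda=\{\zeta\in V_{z_j}\mid
\forall\xi\in A_j\ \exists u:\ f_j(u,\xi,\zeta)\in P\}.
\]
For $\xi\in A_j$ and $\zeta\in\lambda$, let $\pi_j(\xi,\zeta)$ be
such a $u$. Elsewhere $\pi_j$ is arbitrary.
\end{defn}

Thus $\pi_j$ meets the local contract $[A_j\times\lambda,P]$.

\subsection{Algorithm analysis}

\begin{theorem}[Soundness]\label{thm:sound}
Algorithms~\ref{alg} and \ref{alg}$'$ are sound for every Boolean
network and every contract.
\end{theorem}

\begin{proof}
In the chain of calls that return $\True$, let $P_j$ and $\lambda_j$
be the sets used when $j$ is removed. Every call $(J,H)$ in the chain
has $P_J\subseteq H$. Indeed, in the last call $H$ contains the empty
tuple, because the preceding $Q$ and $\lambda$ are nonempty; and
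$P_K\subseteq H'$ gives $P_J\subseteq P_j\times Q\subseteq H$. In
particular,
\begin{equation}\label{eq:sound}
P_{\N_n}\subseteq G,\quad\text{and}\quad
z_j(r)\in\lambda_j\ \text{ for all } r\in P_K,
\end{equation}
where $K$ is the set left when $j$ is removed. Given $x\in A$, go
through the subsystems in the reverse order of removal. By
\eqref{eq:sound} and the choice of $\pi_j$, each in turn has
$y_j\in P_j$. Hence $y\in G$.
\end{proof}

Case (a) of the next theorem is \cite[Thm.~3]{SO}, with forests
understood as in its proof.

\begin{theorem}[Completeness]\label{thm:complete}
Let $A\ne\emptyset$ and $G$ be products.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg} is complete if every subsystem has at
most one parent.
\item[(b)] Algorithm~\ref{alg}$'$ is complete if the system graph is
a multitree.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix controllers that solve Problem~\ref{prob}, and let
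$R_i\neq\emptyset$ be the set of values that $y_i$ takes under them
as $x$ ranges over $A$. We show by induction on $|J|$ that a call
$(J,H)$ of the run returns $\True$ whenever
\begin{equation}\label{eq:inv}
R_J\subseteq H.
\end{equation}
This suffices: $G$ is a product, so the first call satisfies
\eqref{eq:inv}.

The case $J=\emptyset$ is line~1. Otherwise
$R_j\times R_K\subseteq H$, so some $(P,Q)\in\Gamma$ has
$R_j\subseteq P$ and $R_K\subseteq Q$. Let $r\in R_K$ and
$\xi\in A_j$. For each parent $p$ of $j$, pick $x^p\in A$ under which
$y_p=r_p$. The sets $\anc(p)$ are disjoint and avoid $j$, and $A$ is
a product. So some $x\in A$ has $x_j=\xi$ and agrees with each $x^p$
on $\anc(p)$. Under this $x$, subsystem $S_j$ receives
$(\xi,z_j(r))$, and its fixed controller yields an output in
$R_j\subseteq P$. As $\xi$ was arbitrary, $z_j(r)\in\lambda$. Thus
$\lambda\ne\emptyset$ and $R_K\subseteq H'$, so by induction trying
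$(P,Q)$ returns $\True$.

No earlier pair can cause a return at line~7. In case (b) there is no
such return. In case (a) there is no earlier pair, because every $H$
in the run is a product: the only maximal distribution of a nonempty
product is its own pair of factors, and $H'$ is then again a product,
since $\lambda$ constrains at most one subsystem.
\end{proof}

\begin{rem}
The induction in \cite{SO} applies the theorem to the residual
problem. For that to give completeness, the residual problem must be
solvable whenever the original one is, a step that is not argued
there. Invariant \eqref{eq:inv} replaces this step, the
one-subsystem case and the separate analysis of $\lambda=\emptyset$.
The observation that $H$ remains a product is due to \cite{SO}, where
it carries the induction. Here it serves only to show that the early
exit is harmless.
\end{rem}

\section{Illustrative Examples}

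Two examples mark the limits of Theorem~\ref{thm:complete}; its proof
does not depend on them. The first shows that part (b) is false for
Algorithm~\ref{alg}, even when the underlying undirected graph is a
tree.

\begin{example}\label{ex:exit}
Take the graph $1\to3\leftarrow2$, the contract $[\True,y_3]$, and
\[
y_1=u_1,\qquad y_2=x_2,\qquad y_3=y_1\lor y_2 .
\]
The constant controller $u_1=\True$ is a solution. The first call has
one maximal distribution and passes on the guarantee $y_1\lor y_2$.
Suppose the second call chooses leaf $2$ and first tries
$(P,Q)=(y_2,\True)$. Since $S_2$ cannot force $y_2$, we get
$\lambda=\emptyset$, and Algorithm~\ref{alg} returns $\False$.
Algorithm~\ref{alg}$'$ goes on to $(\True,y_1)$ and succeeds.
\end{example}

The second shows that no graph can be added to part (b). A failure on
one particular three-node graph appears in \cite[Ex.~4]{SO}.

\begin{example}
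Take any acyclic graph that is not a multitree. Choose two different
paths with the same endpoints and delete their common final segment.
This gives a node $d$ with distinct parents $p,q$ and a node
$a\in\anc(p)\cap\anc(q)$.

Give every subsystem one output bit, on which the controls have no
effect. Let $y_a=x_a$ be an external bit and let
$y_d=(y_p\leftrightarrow y_q)$. Every other subsystem outputs the
disjunction of its parents' outputs, or $\False$ if it has no
parents. Then $y_p=y_q=x_a$, so the product contract $[\True,y_d]$
holds under any controllers.

Suppose that either algorithm returns $\True$, and take the sets
$P_i$ from the proof of Theorem~\ref{thm:sound}. They contain the
outputs that occur, so $P_p=P_q=\mathbb{B}$. The second part of
\eqref{eq:sound}, applied with $j=d$ and $r_p\neq r_q$, gives
$\False\in P_d$. This contradicts $P_{\N_n}\subseteq G$. Hence both
algorithms fail on this solvable instance, whatever choices they
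make.
\end{example}

\section{Conclusion}

For product contracts with a satisfiable assumption, the completeness
of the algorithm of Sahin and Ozay on networks with at most one
parent per subsystem follows from a single inclusion,
$R_J\subseteq H$. With backtracking at line~7, the same inclusion
gives completeness on multitrees, and these are exactly the acyclic
graphs on which the algorithm is then complete for all subsystems and
all such contracts. It is natural to ask whether sets of output
sequences can play the role of the $R_i$ for subsystems with memory.

\begin{thebibliography}{9}

\bibitem{FS}
B.~Finkbeiner and S.~Schewe.
Uniform distributed synthesis.
In \emph{Proc. LICS}, pages 321--330, 2005.

\bibitem{FZ}
G.~W. Furnas and J.~Zacks.
Multitrees: enriching and reusing hierarchical structure.
In \emph{Proc. CHI}, pages 330--336, 1994.

\bibitem{MT}
P.~Madhusudan and P.~S. Thiagarajan.
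Distributed controller synthesis for local specifications.
In \emph{Proc. ICALP}, LNCS 2076, pages 396--407, 2001.

\bibitem{MPR}
A.~Malkis, A.~Podelski, and A.~Rybalchenko.
Thread-modular verification is Cartesian abstract interpretation.
In \emph{Proc. ICTAC}, 2006.

\bibitem{NO}
P.~Nilsson and N.~Ozay.
Synthesis of separable controlled invariant sets for modular local
control design.
arXiv:1510.02990, 2015.

\bibitem{Pearl}
J.~Pearl.
Fusion, propagation, and structuring in belief networks.
\emph{Artificial Intelligence}, 29(3):241--288, 1986.

\bibitem{PR}
A.~Pnueli and R.~Rosner.
Distributed reactive systems are hard to synthesize.
In \emph{Proc. FOCS}, pages 746--757, 1990.

\bibitem{SO}
Y.~E. Sahin and N.~Ozay.
SAT-based distributed reactive control protocol synthesis for Boolean
networks.
arXiv:1607.03479, 2016.

\bibitem{TPD}
X.~Tan, A.~Papachristodoulou, and D.~V. Dimarogonas.
A contract negotiation scheme for safety verification of
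interconnected systems.
arXiv:2311.03164, 2023.

\end{thebibliography}
\end{document}
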